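# Swap-Corrected Products: Tensor Sketches of Optimal Dimension in Time $\log^{1.48}(1/\delta)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch for tensor products should have few rows and be cheap to apply to $x_1\otimes\dots\otimes x_p$, where $x_i\in\mathbb R^{d_i}$. The complex-to-real sketches of Wacker, Ohana and Filippone use $O(2^pL\epsilon^{-2}+(eL/\sqrt2)^p\epsilon^{-1})$ rows to preserve a squared norm up to $1\pm\epsilon$ with probability $1-e^{-L}$. We obtain the same guarantee with the optimal $O(L\epsilon^{-2})$ rows and $\tilde O(\sum_i d_i+p^2\epsilon^{-2}L^{1.48})$ operations. The published running times known to us are at least quadratic in $L$, and a direct use of the fastest known matrix multiplication stops at $L^{3/2}$. We show that the best exponent of $L$ equals that of a single algebraic problem. We then pass $3/2$ with a bilinear map that is evaluated as one compressed matrix product minus corrections indexed by a linear code.

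## 1 INTRODUCTION

A Johnson–Lindenstrauss sketch is a random matrix $S$ such that, for each fixed $x$,

$$\Pr\big\{\,\big|\|Sx\|^2-\|x\|^2\big|\le\epsilon\|x\|^2\big\}\ge1-\delta. \tag{1}$$

Write $L=\ln(1/\delta)$. The optimal number of rows is $D=\Theta(L\epsilon^{-2})$, unless this exceeds the input dimension (Kane et al., 2011).

We require (1) for all $x\in\mathbb R^{d_1\cdots d_p}$, and we want to compute $S(x_1\otimes\dots\otimes x_p)$ quickly from the factors. Such sketches provide random features for polynomial kernels. The dependence on $L$ matters because uniform guarantees come from union bounds. Covering the unit sphere of $\mathbb R^d$, for example, takes $L\gtrsim d$.

Wacker et al. (2023, Thm. 3.2) showed that complex weights reduce the factor $3^p$ in the dimension of product sketches to $2^p$. They named the optimal dimension at low computational cost as the goal. Table 1 lists the progress towards it.

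**Table 1.** Sketches satisfying (1), up to logarithmic factors.

| Sketch | Rows $D$ | Time |
|---|---|---|
| Wacker et al. (2023) | $2^pL\epsilon^{-2}+(eL/\sqrt2)^p\epsilon^{-1}$ | $D\sum_i d_i$ |
| Ahle and Knudsen (2019) | $pL^3\epsilon^{-2}$ | $\sum_i d_i+p^2L^3\epsilon^{-2}$ |
| Bamberger et al. (2021), $p=2$ | $L^2\epsilon^{-2}$ | $d_1+d_2+L^2\epsilon^{-2}$ |
| Thm. 3.2 below | $L\epsilon^{-2}$, no logarithms | $\sum_i d_i+p^2L^{1.48}\epsilon^{-2}$ |

In this work, we replace complex multiplication by bilinear maps on $\mathbb R^\nu$ that share its norm bound up to a constant. Our contributions are as follows. 1) In Section 3.1, we prove the last line of Table 1. 2) In Section 3.2, we show that fast maps of this kind are also necessary. 3) In Section 3.3, we approximate the polynomial kernel on the whole sphere in time subquadratic in $d$. 4) In Section 4, we construct the maps, at a cost polynomially below what matrix multiplication gives directly.

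## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for Frobenius norms, and $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$. The letters $C,c$ denote positive absolute constants. We assume $0<\epsilon<1$ and $L\ge2$. The notation $\tilde O$ hides fixed powers of the logarithms of $p$, $L$, $1/\epsilon$ and the dimensions, but no power of $L$.

A tensor $T$ of format $a_1\times a_2\times a_3$ is identified with a bilinear map $\mathbb R^{a_1}\times\mathbb R^{a_2}\to\mathbb R^{a_3}$. Its spectral norm and stable rank are

$$\|T\|_\sigma=\max_{\|x\|=\|y\|=1}\|T(x,y)\|,\qquad \operatorname{sr}(T)=\|T\|_F^2/\|T\|_\sigma^2 .$$

Its flattening $T_{(i)}$ is the matrix whose rows are indexed by the $i$-th index.

**Cost model.** We count exact real arithmetic operations. All constants are fixed when the sketch is drawn.

**Polynomial kernel.** A sketch approximates $(x^\top y)^p$ by $\hat k(x,y)=\langle Sx^{\otimes p},Sy^{\otimes p}\rangle$.

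### 2.1 Sketching with Products

A *$K$-product* on $\mathbb R^\nu$ is a tensor $B$ of format $\nu\times\nu\times\nu$ with $\|B\|_F=\nu$ and $\|B\|_\sigma\le K$. Real and complex multiplication are $1$-products with $\nu=1$ and $\nu=2$.

We also need a fast substitute for Gaussian weights. For a matrix with $n$ rows, put $\lambda=\ln(3n)$.

**Lemma 2.1 (Weight Matrices).** *For all $n,d$ there is a random $n\times d$ matrix $G$ such that $G$ and $G^\top$ can be applied in time $\tilde O(n+d)$, and:*

*(W1) $G$ consists of the first $n$ rows of a random $N\times d$ matrix $\bar G$ with $N\ge3n$ and $\bar G^\top\bar G=NI$. The law of $\bar G$ is invariant under signed permutations of the rows.*

*(W2) For every linear map $\mathcal L$ into a Euclidean space and all $2\le s\le4n\lambda$,*
$$\big\|\,\|\mathcal LG\|\,\big\|_s\le C\big(\|\mathcal L\|_F+\sqrt s\,\|\mathcal L\|\big).$$

**Proof.** Appendix A.1. ∎

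> **Algorithm 1.** Fix a $K$-product $B$ on $\mathbb R^\nu$, a width $n=k\nu$ and a dimension $D$.
>
> 1. Draw independent weight matrices $G_i,G_i'$ with $n$ rows for $2\le i\le p$, and $G_0$ with $D$ rows. A further subscript $b$ denotes the $b$-th block of $\nu$ rows.
> 2. Set $z=x_1$. For $i=2,\dots,p$, merge $z\leftarrow(n\nu)^{-1/2}\big(B(G_{i,b}z,\,G'_{i,b}x_i)\big)_{b=1}^k$.
> 3. Return $D^{-1/2}G_0z$.

The output is multilinear in $x_1,\dots,x_p$, so it defines a real matrix $S\in\mathbb R^{D\times d_1\cdots d_p}$.

## 3 ANALYSIS OF THE SKETCH

### 3.1 Concentration Bounds

The key lemma shows that a larger block size $\nu$ suppresses the heavy tail of an entrywise product.

**Lemma 3.1 (Moments of a Merge).** *Let $\mathcal M$ be one merge, extended linearly to the tensor product of its input spaces. For every unit tensor $X$ and every even $s$ with $2\le s<n$, we have $\mathbb E\|\mathcal MX\|^2=1$ and*

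$$\big\|\,\|\mathcal MX\|^2-1\big\|_s\le CK^2\lambda^2\Big(\sqrt{\frac sn}+\frac{s^2}{n\nu}\Big).$$

**Proof.** Appendix B.1. ∎

Together with the products of Section 4, this gives our main result.

**Theorem 3.2 (Fast Norm Preservation).** *For all $p,d_1,\dots,d_p,\epsilon,\delta$ there is a random real matrix $S$ with $O(L\epsilon^{-2})$ rows and $\mathbb E[S^\top S]=I$ that satisfies (1) for every $x\in\mathbb R^{d_1\cdots d_p}$. It can be applied to $x_1\otimes\dots\otimes x_p$ in time*

$$\tilde O\Big(\sum_i d_i+\frac{p^2L}{\epsilon^2}\Big(1+\frac{\epsilon L}{p}\Big)^{\gamma-1}\Big),\qquad\gamma=1.48. \tag{2}$$

**Proof.** Combine Thm. 3.3 and Thm. 4.3. ∎

The number of rows does not depend on $p$. The time is at most the entry in Table 1, and it is nearly linear in $L$ when $L\le p/\epsilon$.

### 3.2 The Optimal Exponent

Any further improvement of $\gamma$ is equivalent to finding faster products.

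**Theorem 3.3 (Equivalence).** *For $\gamma\ge1$, the following are equivalent.*

*(a) For some constant $K$ and every $\nu$, there is a $K$-product on $\mathbb R^\nu$ computable in time $\tilde O(\nu^\gamma)$.*

*(b) Thm. 3.2 holds with this value of $\gamma$.*

**Proof.** Appendix B.3. ∎

### 3.3 Polynomial Kernels

**Corollary 3.4 (Uniform Kernel Approximation).** *There is a sketch with $O(\epsilon^{-2}(d\log(2p)+L))$ rows such that, with probability at least $1-\delta$,*

$$|\hat k(x,y)-(x^\top y)^p|\le\epsilon\quad\text{for all unit }x,y\in\mathbb R^d.$$

*Each feature vector takes time $\tilde O(p^2\epsilon^{-2}(d+L)^{1.48})$.*

**Proof.** Appendix B.4. ∎

## 4 SWAP-CORRECTED PRODUCTS

A $K$-product has stable rank at least $\nu^2/K^2$, so we look for cheap tensors of large stable rank. We use the bound $\omega\le9/4$: for each $\eta>0$, two $N\times N$ matrices can be multiplied in $O(N^{9/4+\eta})$ operations (OpenAI, 2026; see also Pass, 2026, and Doğan et al., 2026).

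Matrix multiplication itself has stable rank $N^3$. Reaching $\nu^2$ in this way leads to the exponent $2\omega/3\le3/2$. To do better, let $m=2^r$ with $r$ a large multiple of $25$, and take the Kronecker product

$$T=A\otimes A'\otimes F\otimes F'\otimes J .$$

| Factor | Format | Entries |
|---|---|---|
| $A$ | $m^{2.44}\times m\times m^{2.44}$ | Gaussian |
| $A'$ | $m\times m^{2.44}\times m^{2.44}$ | Gaussian |
| $F,F'$ | $m^{0.72}\times m^{0.72}\times m^{0.72}$ | Gaussian |
| $J$ | $m^{2.04}\times m^{2.04}\times1$ | the inner product |

Spectral norms of tensors are not multiplicative in general. The sizes are chosen so that the next lemma applies to each Gaussian factor in turn.

**Lemma 4.1 (Adding a Gaussian Factor).** *Let $T_0$ be a fixed tensor of format $b_1\times b_2\times b_3$. Let $\Gamma$ be standard Gaussian of format $a_1\times a_2\times a_3$, and suppose $a:=\max_i a_i\ge b_2$. Then*

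$$\mathbb E\|\Gamma\otimes T_0\|_\sigma\le C\sqrt a\,\ln^{3/2}(2ab_1b_3)\,\|T_0\|_\sigma .$$

**Proof.** Appendix C.1. ∎

This gives $\operatorname{sr}(T)\ge m^{11.8-o(1)}$. Nevertheless, $T$ is as cheap as a matrix product of side $m^{3.88}$, whose stable rank is only $m^{11.64}$.

**Lemma 4.2 (Swap Correction).** *For all entries of $A,A',F,F'$ and every $\eta>0$, the map $T$ can be evaluated in $O(m^{8.73+\eta})$ operations.*

**Proof.** Appendix C.2. ∎

The idea is as follows. In $T(x,y)$, one index of $r$ bits joins $x$ to $A'$, and another joins $y$ to $A$. Swapping some bits between them joins $x$ directly to $y$, and $A$ to $A'$, which makes evaluation cheaper. A suitable signed sum of the swaps in a linear code has low rank, so it is cheap as well. The unswapped term is this sum minus the swapped terms. The factors $F,F',J$ keep the matrix products nearly square in both cases.

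**Theorem 4.3 (Fast Products).** *There is a constant $K$ such that, for every $\nu$, some $K$-product on $\mathbb R^\nu$ can be evaluated in $O(\nu^{1.48})$ operations.*

**Proof.** Appendix C.3. ∎

## 5 RELATED WORK

**Product sketches** were introduced by Kar and Karnick (2012). For independent Rademacher weights, a term growing as $L^p$ is necessary (Ahle et al., 2020). Bamberger et al. (2021) proved matching bounds of order $L^p$, up to logarithms, for Hadamard-based versions. Beretta and Musco (2026) obtained subspace embeddings with nearly linearly many rows for fixed $p$. Sharma et al. (2026) carried the complex-to-real idea over to TensorSketch.

**Recursive sketches** (Ahle and Knudsen, 2019; Ahle et al., 2020) make the dependence on $p$ polynomial, as do tensor train sketches (Cazeaux et al., 2026). The chain of merges in Algorithm 1, and the fact that their errors add up as $\sqrt p$, come from the first two of these works. For constant $\delta$, our time bound does not improve on theirs.

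**Fast transforms.** Our weight matrices build on the Hadamard constructions of Ailon and Chazelle (2009) and Ailon and Rauhut (2014). As in Krahmer and Ward (2011), we fix a matrix that behaves well on sparse vectors and treat large and small entries separately. The transform of Jain et al. (2020) has optimal dimension for $p=1$, but its time is quadratic when $d\approx L$.

**Bilinear algorithms.** Li et al. (2018) relate tensors with the least ratio of spectral to Frobenius norm to the Hurwitz problem. Evaluating a Kronecker product of arbitrary tensors by a matrix product is due to Strassen (1988). Computing an aggregate and subtracting cheap unwanted terms follows Pan (1980). We have not seen the swap identity (5) used for this purpose.

## 6 CONCLUSION

Tensor products can be sketched to the optimal dimension in time $\tilde O(\sum_i d_i+p^2\epsilon^{-2}L^{1.48})$. The best exponent of $L$ lies in $[1,1.48]$, and its value remains open.

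The result is asymptotic, with large constants and logarithmic factors, and we report no experiments. The product $B$ and one sign vector per weight matrix are fixed independently of the data by the probabilistic method. We do not know how to certify these choices efficiently.

## STRUCTURE OF THE APPENDIX

- Appendix A constructs the weight matrices and bounds their quadratic forms.
- Appendix B proves the statements of Section 3.
- Appendix C proves the statements of Section 4.

## A WEIGHT MATRICES

### A.1 Proof of Lemma 2.1

Put $t=\lceil4n\lambda\rceil$. Let $N$ be the least power of two with $N\ge\max\{N_0,3n,d,t\ell^{19}\}$, where $\ell=\ln N$ and $N_0$ is a large constant. It suffices to treat integer $s$.

**From functionals to linear maps.** Suppose that a random matrix $V$ satisfies $\|\langle Y,V\rangle\|_s\le\kappa\sqrt s\|Y\|_F$ for all $Y$. Then

$$\big\|\,\|\mathcal LV\|\,\big\|_s\le C\kappa(\|\mathcal L\|_F+\sqrt s\|\mathcal L\|). \tag{3}$$

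Indeed, let $\zeta$ be an independent standard Gaussian vector. The left side is at most $Cs^{-1/2}\|\langle\zeta,\mathcal LV\rangle\|_s\le C\kappa\|\,\|\mathcal L^\top\zeta\|_F\|_s$, and Gaussian concentration gives (3).

**A fixed mixing matrix.** Let $H$ be the orthogonal Hadamard matrix of order $N$ and $\xi$ a Rademacher vector. The lemma of Rudelson and Vershynin (2008) on Rademacher sums of bounded rank-one matrices gives

$$\mathbb E\max_{|I|\le k}\|(H\operatorname{diag}(\xi)H)_{I,I}\|\le C\ell^2\sqrt{k/N}.$$

We can therefore fix an orthogonal matrix $M=H\operatorname{diag}(\xi)H$ whose submatrices with at most $4t\ell$ rows and columns all have norm at most $\theta=\ell^{-3}$.

**One signed permutation.** For a uniform permutation $\pi$ and $q\ge2$, Bernstein's inequality for permutations (Bercu et al., 2015; Albert, 2018) states that

$$\Big\|\sum_iY_{i\pi(i)}-\frac1N\sum_{i,j}Y_{ij}\Big\|_q\le C\Big(\sqrt{q/N}\,\|Y\|_F+q\max_{i,j}|Y_{ij}|\Big).$$

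Let $\mathcal R_s$ be the set of matrices with exactly $s$ nonzero entries, all equal to $\pm1$ and lying in distinct rows and columns. Then $|\mathcal R_s|\le N^{3s}$. For a uniform signed permutation matrix $\Pi$ and $q\ge s\ge2$, we claim

$$\|\langle Y,\Pi\rangle\|_q\le C\Big(\sqrt{q/N}\,\|Y\|_F+\frac qs\max_{R\in\mathcal R_s}\langle Y,R\rangle\Big). \tag{4}$$

Call the maximum $\mu$. A permutation meets fewer than $s$ entries of modulus above $\mu/s$, and these contribute at most $\mu$. For the other entries, condition on the signs and apply Bernstein's inequality. The conditional mean is a Rademacher sum whose coefficient vector has norm at most $\|Y\|_F/\sqrt N$. Khintchine's inequality completes the proof of (4).

**Iteration.** Let $V=\Pi_1M\Pi_2\cdots M\Pi_r$, with $r=\lceil\ell\rceil$ and independent $\Pi_j$. Fix $\|Y\|_F=1$ and $2\le s\le4t\ell$. Let $Z_j$ be the maximum of $|\langle Y,V\rangle|$ over all replacements of $\Pi_1,\dots,\Pi_j$ by members of $\mathcal R_s$.

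The choice of $M$ gives $\|R_1MR_2\cdots MR_j\|\le\theta^{j-1}$. In particular, $Z_r\le\sqrt s\,\theta^{r-1}$.

For $j<r$, condition on $\Pi_{j+2},\dots,\Pi_r$ and apply (4) to $\Pi_{j+1}$ with $q=3rs\ell$. There are at most $e^q$ replacements, so their maximum costs a factor $e$ in the $q$-th moment norm. With $h=C\ell^2$, we obtain

$$\|Z_j\|_s\le h\big(\sqrt{s/N}\,\theta^{\max(j-1,0)}+\|Z_{j+1}\|_s\big).$$

Since $h\theta\le1/e$, unrolling gives $\|\langle Y,V\rangle\|_s\le C\ell^4\sqrt{s/N}$.

**Removing the logarithms.** Let $U=V\Pi V'$, where the factors are independent and $V'$ is a copy of $V$. Let $s\le t$, $q=\lceil3s\ell\rceil$ and $R\in\mathcal R_s$. The map $V\mapsto R^\top V^\top Y$ has Frobenius norm $\sqrt s$ and operator norm at most $1$. The last bound and (3) yield

$$\|\langle Y,VRV'\rangle\|_q\le C\ell^4\sqrt{q/N}\,\big\|\,\|R^\top V^\top Y\|_F\big\|_q\le C\ell^8q/N\le C\sqrt{s/N}.$$

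The maximum over $R$ costs a factor $e$. Applying (4) to the middle factor at moment $s$ now gives $\|\langle Y,U\rangle\|_s\le C\sqrt{s/N}$.

Let $\bar G$ be the first $d$ columns of $\sqrt NU$. Then (W2) follows from (3), and (W1) holds because $U$ is orthogonal and begins with $\Pi_1$. Applying $U$ or $U^\top$ takes $O(N\ell^2)$ operations. ∎

### A.2 Quadratic Forms

**Lemma A.1.** *Let $G$ be a weight matrix with rows $g_1,\dots,g_n$, and write $\mathcal LG=\sum_i\mathcal L_ig_i$. Then $Q(G)=\|\mathcal LG\|^2$ has mean $\|\mathcal L\|_F^2$. If $\|\mathcal L\|\le\sigma$ and $\|\mathcal L_i\|_F\le\sigma$ for all $i$, then for even $2\le s\le n$,*

$$\|Q-\mathbb EQ\|_s\le C\lambda\sigma^2\sqrt{sn}.$$

*If $\mathcal LG=Gx$ for a unit vector $x$, the bound is $C\sqrt{sn}$.*

**Proof.** Let $G^\Pi$ be the first $n$ rows of $\Pi\bar G$. By (W1), the average of $Q(G^\Pi)$ over all signed permutations $\Pi$ is exactly $\|\mathcal L\|_F^2$. This gives the mean.

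For each $\Pi$, some $n$ rows of $\bar G$ are used by neither $G$ nor $G^\Pi$. Comparing both matrices with those rows gives

$$\|Q-\mathbb EQ\|_s\le2\|Q(G)-Q(\tilde G)\|_s,$$

where $\tilde G$ consists of rows $n+1,\dots,2n$. Put $G^\pm=G\pm\tilde G$. Then $Q(G)-Q(\tilde G)=\sum_ic_i$, with $c_i=\langle\mathcal LG^+,\mathcal L_ig_i^-\rangle$. Exchanging $g_i$ and $\tilde g_i$ changes only the sign of $c_i$. The law of $(c_i)$ is thus invariant under sign changes.

Let $c_r^*$ be the $r$-th largest modulus. Then

$$\sum_{i\le r}c_i^*\le\|\mathcal LG^+\|\max_v\|\mathcal L(\operatorname{diag}(v)G^-)\|,$$

where $v$ ranges over the at most $(2n)^r$ vectors in $\{0,\pm1\}^n$ with $r$ nonzero entries. For $r\ge s$, use Cauchy–Schwarz and apply (W2) at moments $2s$ and $2r\lambda$. This gives $\|\sum_{i\le r}c_i^*\|_s\le C\sigma^2\sqrt{nr\lambda}$, and hence $\|c_r^*\|_s\le C\sigma^2\sqrt{n\lambda/r}$. By Khintchine's and Minkowski's inequalities,

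$$\Big\|\sum_ic_i\Big\|_s\le\Big\|\sum_{i\le s}c_i^*\Big\|_s+\sqrt s\Big(\sum_{r>s}\|c_r^*\|_s^2\Big)^{1/2}\le C\lambda\sigma^2\sqrt{sn}.$$

In the special case, $c_i=\langle x,g_i\rangle^2-\langle x,\tilde g_i\rangle^2$. By (W2), $\|\sum_{i\in I}|c_i|\|_s\le Cs$ whenever $|I|\le s$. For exponents $k_i$ with sum $s$ and support $I$, the weighted AM–GM inequality gives

$$\mathbb E\prod_{i\in I}|c_i|^{k_i}\le\prod_{i\in I}k_i^{k_i}\cdot\mathbb E\Big(\frac1s\sum_{i\in I}|c_i|\Big)^s\le C^s\prod_ik_i!.$$

Only terms with all $k_i$ even contribute to $\mathbb E(\sum_ic_i)^s$. There are $\binom{n+s/2-1}{s/2}\le(3en/s)^{s/2}$ such exponent vectors. The moment is therefore at most $C^ss!\,(3en/s)^{s/2}$, as required. ∎

## B CONCENTRATION OF THE SKETCH

### B.1 Proof of Lemma 3.1

View $X$ as a matrix. Then $n\nu\|\mathcal MX\|^2=Q:=\sum_b\|Z_b\|^2$, where

$$Z_b=\sum_\alpha B(G_be_\alpha,\,G_b'X^\top e_\alpha).$$

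**The conditional mean.** By Lem. A.1, $Q':=\mathbb E[Q\mid G']=\|\mathcal L'G'\|^2$, where

$$\mathcal L'G'=\big(B(e_i,G_b'X^\top e_\alpha)\big)_{b,i,\alpha}.$$

This map has $\|\mathcal L'\|_F^2=k\nu^2=n\nu$ and $\|\mathcal L'\|^2\le K^2\nu$. Its restriction to row $j$ of a block has squared Frobenius norm $\sum_i\|B(e_i,e_j)\|^2\le K^2\nu$. Lem. A.1 gives $\mathbb EQ=n\nu$ and

$$\|Q'-n\nu\|_s\le CK^2\lambda\nu\sqrt{sn}.$$

**Sizes of the blocks.** Put $a_b=\|G_b'X^\top\|_F$. Given $G'$, the map $G_b\mapsto Z_b$ has operator norm at most $Ka_b$, by Cauchy–Schwarz. Its restriction to any row has Frobenius norm at most $Ka_b$.

Let $j=\lfloor s/\nu\rfloor<k$, and let $W$ be the sum of the $j+1$ largest $a_b^2$. Apply (W2) to each set of $j+1$ blocks, at moment $q=2s+(j+1)\lambda$. There are at most $e^q$ such sets, so

$$\|W\|_s\le C((j+1)\nu+q)\le C(j+1)\nu\lambda .$$

Call the $j$ blocks with largest $a_b$ heavy, and the others light.

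**Light blocks.** These satisfy $a_b^2\le W/(j+1)$. Apply Lem. A.1 conditionally on $G'$, with $\sigma^2=K^2W/(j+1)$. Their contribution to $\|Q-Q'\|_s$ is at most $CK^2\lambda^2\nu\sqrt{sn}$.

**Heavy blocks.** These exist only if $\nu\le s$, in which case $(j+1)\nu\le2s$. By (W2), their sum has conditional $s$-norm at most $CK^2(\nu+s)W$. After centering, they contribute at most $CK^2\lambda s^2$.

Add the three bounds and divide by $n\nu$. ∎

### B.2 Accumulation of Errors

**Lemma B.1.** *Let $0<\varepsilon\le1/2$ and $q\in\mathbb N$. Let $\Delta_1,\dots,\Delta_p\ge-1$ be martingale differences whose conditional moments satisfy $\|\Delta_i\|_s\le\alpha\sqrt s+\beta s^2$ for $1\le s\le8q$. Suppose that $\beta\le\alpha\le c\varepsilon/\sqrt{pq}$ and $\beta\le c\varepsilon/q^2$, with $c$ small enough. Then*

$$\Pr\Big\{\Big|\sum_i\ln(1+\Delta_i)\Big|>\varepsilon\Big\}\le(p+2)e^{-q/2}.$$

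**Proof.** By Markov's inequality, $\Pr\{|\Delta_i|>\varepsilon\}\le(2c)^q\le e^{-q}$.

Put $\theta=\pm q/\varepsilon$. Fix $i$, condition on the past, and let $\mathbf 1$ indicate $|\Delta|\le\varepsilon$, where $\Delta=\Delta_i$. Taylor's theorem and the inequality $1+u+u^2\ge0$ give

$$(1+\Delta)^\theta\mathbf 1\le1+\theta\Delta+\theta^2\Delta^2\big(1+3e^{2|\theta\Delta|}\mathbf 1\big).$$

For $0\le u\le4q$ we have $e^u\le2\sum_{s\le8q}u^s/s!$, by Markov's inequality for a Poisson variable. Put $\rho=4e|\theta|\alpha$. Using $s!\ge(s/e)^s$,

$$\mathbb E\big[e^{4|\theta\Delta|}\mathbf 1\big]\le2+2\sum_{s=1}^{8q}\Big(\frac14+\frac\rho{\sqrt s}\Big)^s\le2\sum_{s\ge0}4^{-s}e^{s/2+8\rho^2}\le4e^{8\rho^2}.$$

Since $\|\Delta\|_4\le18\alpha$, Cauchy–Schwarz yields

$$\mathbb E[(1+\Delta)^\theta\mathbf 1]\le1+C\rho^2e^{4\rho^2}\le e^{(C+4)\rho^2}\le e^{q/(2p)}.$$

The product of these truncated variables over $i$ has mean at most $e^{q/2}$. It exceeds $e^q$ with probability at most $e^{-q/2}$. Sum over both signs of $\theta$ and the $p$ truncation events. ∎

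### B.3 Proof of Theorem 3.3

**(a) implies (b).** Constants may depend on $K$. Run Algorithm 1 with

$$q=\lceil2\ln(2(p+2)/\delta)\rceil,\qquad\nu=\lceil\epsilon q/p\rceil,\qquad D=\lceil CL\epsilon^{-2}\rceil .$$

Let $n$ be the least multiple of $\nu$ with $n\ge C\lambda^4pq\epsilon^{-2}$.

On a general tensor, merge $i$ acts as $\mathcal M\otimes I$ and multiplies the squared norm by some $1+\Delta_i$. Set $\Delta_1=0$, and set $\Delta_i=0$ if the current tensor vanishes. Given the earlier merges, $\Delta_i$ is a convex combination of the errors on the normalized slices. Lem. 3.1 therefore supplies the hypotheses of Lem. B.1, with

$$\varepsilon=\epsilon/4,\qquad\alpha=O(\lambda^2/\sqrt n),\qquad\beta=\alpha/(\nu\sqrt n).$$

The merges thus change the squared norm by a factor between $e^{-\epsilon/4}$ and $e^{\epsilon/4}$, except with probability $\delta/2$.

For $G_0$, use the last claim of Lem. A.1 with an even $s\in[L+1,L+3]$. The final step has relative error at most $\epsilon/4$, except with probability $e^{-s}\le\delta/2$. This proves (1). Every step preserves the expected squared norm, so $\mathbb E[S^\top S]=I$.

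The total cost is $\tilde O(\sum_id_i+pn\nu^{\gamma-1})$, which is (2).

**(b) implies (a).** Take $p=2$, $d_1=d_2=\nu$, $\epsilon=1/2$ and $L=10\nu$. Fix a $1/4$-net of the sphere with at most $9^\nu$ points. By a union bound, some realization of $S$ preserves the squared norm of $x\otimes y$ up to $1\pm1/2$ for all pairs of net points and all pairs of basis vectors.

This bilinear map has spectral norm at most $3$, squared Frobenius norm at least $\nu^2/2$, and $O(\nu)$ outputs. Keep the $\nu$ outputs of largest Frobenius norm, padding with zeros if necessary, and rescale. ∎

### B.4 Proof of Corollary 3.4

Take a $1/(4p)$-net of the sphere with at most $(9p)^d$ points. Apply Thm. 3.2, with error $\epsilon/2$ and failure probability $\delta/(2(9p)^{2d})$, to $x^{\otimes p}\pm y^{\otimes p}$ for all net points $x,y$. By polarization, the kernel error on the net is at most $\epsilon/2$.

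The error is a homogeneous polynomial of degree $p$ in each argument. On the unit ball, such a polynomial has Lipschitz constant at most $p$ times its maximum modulus (Kellogg, 1928). The largest error $\mathcal E$ therefore satisfies $\mathcal E\le\epsilon/2+\mathcal E/2$. ∎

## C ANALYSIS OF SWAP-CORRECTED PRODUCTS

### C.1 Proof of Lemma 4.1

Assume $\|T_0\|_\sigma=1$. For $v\in\mathbb R^{b_2}$, let $T_0[v]$ be the $b_1\times b_3$ matrix obtained by contracting the middle index with $v$. For $y\in\mathbb R^{a_2\times b_2}$ with rows $y_j$, put

$$\Psi(y)=\sum_{i,j,l}\Gamma_{ijl}\,e_ie_l^\top\otimes T_0[y_j].$$

Then $\|\Gamma\otimes T_0\|_\sigma=\max_{\|y\|_F\le1}\|\Psi(y)\|$.

**A fixed $y$.** A Gaussian series with $N_1\times N_2$ matrix coefficients $Y_k$ has expected norm at most $\sqrt{2v\ln(N_1+N_2)}$, where $v=\max(\|\sum Y_kY_k^\top\|,\|\sum Y_k^\top Y_k\|)$ (Tropp, 2015, Thm. 4.1.1). Here $v\le a\|y\|_F^2$, so

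$$\mathbb E\|\Psi(y)\|\le\sqrt{2a\ln(2ab_1b_3)}\,\|y\|_F .$$

Moreover, $\|\Psi(y)\|$ is $\|y\|$-Lipschitz as a function of $\Gamma$. To see this, take unit test vectors with blocks $x_i\in\mathbb R^{b_1}$ and $z_l\in\mathbb R^{b_3}$. Contracting $T_0$ with $x_i$ and $z_l$ gives a vector $v_{il}$ of norm at most $\|x_i\|\|z_l\|$. Hence

$$\sum_{i,j,l}(x_i^\top T_0[y_j]z_l)^2=\sum_{i,l}\|yv_{il}\|^2\le\|y\|^2 .$$

**All $y$.** Let $\|y\|_F\le1$. Group its singular values by positions $[s,2s)$, for $s=1,2,4,\dots$. This writes $y$ as a sum of at most $1+\log_2a$ matrices $s^{-1/2}UV^\top$, where $U\in\mathbb R^{a_2\times s}$ and $V\in\mathbb R^{b_2\times s}$ have operator norm at most $1$.

For each $s$, choose $1/4$-nets of these two operator norm balls. There are at most $9^{2as}$ pairs of net points, and by bilinearity restricting to them loses a factor of at most $2$. Each resulting matrix has Frobenius norm at most $1$ and operator norm at most $s^{-1/2}$. By Gaussian concentration, the expected maximum over these pairs is at most

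$$\sqrt{2a\ln(2ab_1b_3)}+s^{-1/2}\sqrt{4as\ln9}.$$

Summing over $s$ proves the lemma. ∎

### C.2 Proof of Lemma 4.2

Index the sides of length $m$ by $\{0,1\}^r$. For an $m^2\times m^2$ matrix $P$, define

$$T_P(x,y)_{\alpha\alpha'\beta\beta'}=\sum P_{(u,v),(u',v')}\;A_{iv\alpha}\,x_{iuff't}\;A'_{u'j\alpha'}\,y_{v'jhh't}\;F_{fh\beta}\,F'_{f'h'\beta'},$$

where all repeated indices are summed. The map $T_P$ is linear in $P$, and $T_I=T$. The ranges of the indices, as powers of $m$, are:

- $2.44$ for $i,j,\alpha,\alpha'$;
- $1$ for $u,v,u',v'$;
- $0.72$ for $f,f',h,h',\beta,\beta'$;
- $2.04$ for $t$.

A contraction of *shape* $(a,b,c)$ is a product of an $m^a\times m^b$ matrix and an $m^b\times m^c$ matrix. Cutting it into square blocks and using $\omega\le9/4$, its cost has exponent

$$a+b+c-\tfrac34\min(a,b,c).$$

We suppress the factor $O(m^\eta)$ throughout.

**Matrices of low rank.** Suppose $P=UV^\top$, where $U$ and $V$ have $m^{1.84}$ columns. Evaluate $T_P$ in the following order.

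| Contraction | Shape | Exponent |
|---|---|---|
| $A$ with $x$ over $i$; $A'$ with $y$ over $j$ | $(3.44,\,2.44,\,4.48)$ | $8.53$ |
| these with $U$ over $(u,v)$ and $V$ over $(u',v')$ | $(1.84,\,2,\,5.92)$ | $8.38$ |
| the two results, over $t$ and the column index | $(3.88,\,3.88,\,3.88)$ | $8.73$ |
| with $F$ over $(f,h)$ | $(0.72,\,1.44,\,6.32)$ | $7.94$ |
| with $F'$ over $(f',h')$ | $(0.72,\,1.44,\,5.60)$ | $7.22$ |

The cost is $O(m^{8.73})$.

**Swaps.** For $w\in\mathbb F_2^r$, write $u=(u_w,u_{\bar w})$ for the bits inside and outside the support of $w$. Let $P_w$ be the permutation matrix that imposes

$$u'=(v_w,u_{\bar w}),\qquad v'=(u_w,v_{\bar w}).$$

In $T_{P_w}$, the index $u_w$ occurs only in $x$ and $y$, while $v_w$ occurs only in $A$ and $A'$. Put $\mu=|w|/r$, where $|w|$ is the Hamming weight, and use a different order.

| Contraction | Shape | Exponent |
|---|---|---|
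| $F$ with $x$ over $f$; $F'$ with $y$ over $h'$ | $(1.44,\,0.72,\,6.20)$ | $7.82$ |
| the two results, over $(u_w,h,f',t)$ | $(4.16-\mu,\,3.48+\mu,\,4.16-\mu)$ | $\max(8.68-\frac\mu4,\ 9.19-\frac{7\mu}4)$ |
| with $A$ over $(i,v_{\bar w})$ | $(2.44+\mu,\,3.44-\mu,\,4.88-\mu)$ | $\max(8.18-\frac\mu4,\ 8.93-\frac{7\mu}4)$ |
| with $A'$ over $(v_w,u_{\bar w},j)$ | $(2.44,\,3.44,\,3.88)$ | $7.93$ |

The second line dominates for all $\mu\in[0,1]$. The cost is therefore $O(\tau(w))$, where

$$\tau(w)=m^{8.68}\,2^{-|w|/4}+m^{9.19}\,2^{-7|w|/4}.$$

**Choosing the code.** Let $\mathcal C\subset\mathbb F_2^r$ be a uniformly random subspace of dimension $0.16r$. It contains each nonzero $w$ with probability at most $m^{0.16}2^{-r}$. We have

$$\frac{1+2^{-1/4}}2<2^{-0.119},\qquad\frac{1+2^{-7/4}}2<2^{-0.624}.$$

The binomial theorem gives

$$\mathbb E\sum_{w\in\mathcal C\setminus\{0\}}\tau(w)\le m^{0.16}\big(m^{8.68-0.119}+m^{9.19-0.624}\big)\le2m^{8.73}.$$

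Fix a code for which the sum obeys this bound.

**The identity.** The map $w\mapsto P_w$ is a representation of $\mathcal C$ by commuting symmetric involutions. It splits $\mathbb R^{m^2}$ into $|\mathcal C|$ joint eigenspaces, one for each character $\chi:\mathcal C\to\{\pm1\}$. Their projectors are $|\mathcal C|^{-1}\sum_w\chi(w)P_w$.

For some $\chi$, the matrix $P=\sum_{w\in\mathcal C}\chi(w)P_w$ therefore has rank at most $m^2/|\mathcal C|=m^{1.84}$. Since $P_0=I$,

$$T=T_P-\sum_{w\in\mathcal C\setminus\{0\}}\chi(w)\,T_{P_w}. \tag{5}$$

The first table bounds the cost of $T_P$, and the choice of $\mathcal C$ bounds the cost of the sum. ∎

### C.3 Proof of Theorem 4.3

**Choosing the factors.** Start from the scalar tensor $1$ and add $F,F',A,A'$ in this order. The middle dimensions before these four steps are

$$1,\quad m^{0.72},\quad m^{1.44},\quad m^{2.44}.$$

Each is at most the largest side of the factor being added, so Lem. 4.1 applies.

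Every factor $\Gamma$ has $a_i\le a_ja_l$ for $\{i,j,l\}=\{1,2,3\}$. By standard Gaussian bounds, $\|\Gamma\|_F^2\ge a_1a_2a_3/2$ and $\|\Gamma_{(i)}\|\le3\sqrt{a_ja_l}$ hold with probability $1-o(1)$. By Markov's inequality, we can fix each factor so that it also satisfies twice the bound of Lem. 4.1.

Each step then multiplies the stable rank by at least $c\,a_1a_2a_3/(a\ln^3m)$. The factor $J$ multiplies the squared Frobenius norm by $m^{2.04}$ and, by Cauchy–Schwarz, does not increase the spectral norm. Since $2(1.44)+2(3.44)+2.04=11.8$,

$$\operatorname{sr}(T)\ge c\,m^{11.8}/\ln^{12}m. \tag{6}$$

Norms of flattenings are multiplicative, and $T$ has format $m^{6.92}\times m^{6.92}\times m^{6.32}$. Hence $\|T_{(i)}\|^2\le Cm^{-6.32}\|T\|_F^2$ for each $i$.

Given $\nu$, take the least admissible $m$ for which the right side of (6) is at least $\nu^2$. Then $\nu\le m^{5.9}=\tilde O(\nu)$. After normalizing,

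$$\|T\|_F=1,\qquad\|T_{(i)}\|\le C\nu^{-1/2},\qquad\|T\|_\sigma\le\nu^{-1}.$$

**Reducing the format.** Let $G_1,G_2,G_3$ be independent weight matrices with $\nu$ columns, and put

$$B_0(x,y)=G_3^\top T(G_1x,G_2y).$$

Their columns are isotropic by (W1), so $\mathbb E\|B_0\|_F^2=\nu^3$.

Fix unit vectors $x,y,z$, and let $q=8\nu$. The variable $\langle z,B_0(x,y)\rangle$ is linear in each of $G_1x$, $G_2y$ and $G_3z$. By (W2), we may replace these one at a time by standard Gaussian vectors, losing a constant factor in the $q$-norm. Latała's (2006) bound for Gaussian chaos of order three then gives

$$\|\langle z,B_0(x,y)\rangle\|_q\le C\Big(\sqrt q\,\|T\|_F+q\max_i\|T_{(i)}\|+q^{3/2}\|T\|_\sigma\Big)\le C\sqrt\nu .$$

The spectral norm is at most twice the maximum over triples from a $1/6$-net, and there are at most $13^{3\nu}\le e^q$ such triples. Thus $\mathbb E\|B_0\|_\sigma^2\le C\nu$.

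It follows that $\|B_0\|_F^2-c\nu^2\|B_0\|_\sigma^2$ has positive mean for small $c$. Rescaling a realization on which it is positive gives a $K$-product with $K=c^{-1/2}$.

By Lems. 2.1 and 4.2, this product costs $\tilde O(m^{6.92})+O(m^{8.73+\eta})$ operations. Since $8.73/5.9<1.48$, the cost is $O(\nu^{1.48})$ for small enough $\eta$. ∎
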